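# The Rate of Exchange between Universal Prediction and Universal Data Compression

Claude

*Autonomous unpublished manuscript*

We compare universal prediction with universal coding for an arbitrary class of experts whose forecasts depend causally on side information alone. The outcomes form an individual sequence bounded by $A$, and the forecasts are bounded by $\theta A$, with $\theta\le1$. Let $V$ be the min-max excess squared error. Let $R$ be the min-max redundancy of binary coding when each forecast is read as the mean of a $\pm A$ symbol. If the side information is known in advance, then $2(1-\theta^2)A^2R\le V\le 2A^2R$ for every class and every length, and both constants are best possible. If it arrives sequentially, $V$ and $A^2R$ remain within constant factors when $\theta<1$. The sharp constants then hold asymptotically for every fixed class of functions of the current side information whose redundancy is sublinear and superlogarithmic. The first result extends to mixable proper losses on binary outcomes. The sequential results extend, for $\theta<1$, to losses with positive Lipschitz curvature, and the constant-factor comparison fails if the curvature jumps.

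## 1 Introduction

Feder and Singer [1] obtain a universal linear predictor by turning squared error into a codelength and borrowing a mixture from universal coding. Their argument, like Vovk's aggregating algorithm [2], needs the code to be a mixture of the competing predictors, and it runs in one direction only. It leaves open whether the two problems are equally hard or merely share a technique.

When the data are drawn from one of the competing models, the answer is classical (see [3]). Pinsker's inequality converts each nat of redundancy into at most $2A^2$ of excess squared error, and a converse holds for binary probabilities bounded away from zero and one. That reasoning takes an expectation under the true model. An individual sequence has no true model, and the expert with the shortest codelength need not be the one with the smallest squared error.

We prove that the same rate of exchange nevertheless holds between the two min-max problems, for experts driven by side information. It holds at every length when the side information is known in advance. When the side information is sequential, it holds up to constants if the forecasts stay away from $\pm A$, and asymptotically with the sharp constants for every learnable class of functions with superlogarithmic redundancy. No parametrization, convexity or rate of entropy growth is assumed. Since the redundancy is given by a Shtarkov sum, the results also supply a formula, accurate to the stated factors, for the min-max squared error. They concern attainable performance, and the predictors are not efficient in general.

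## 2 Statement of the Problem and Main Result

At each time $t=1,\dots,n$, a predictor receives side information $z_t$ from a set $Z$, issues a forecast $m_t$, and observes $y_t\in[-A,A]$. Both sequences are arbitrary. An *expert* $f$ is a rule giving forecasts $f_t=f_t(z_1^t)$ with $|f_t|\le\theta A$. For a nonempty class $F$ of experts, let

$$V=\inf_{\text{predictors}}\ \sup_{z_1^n,\,y_1^n,\,f\in F}\ \sum_{t=1}^n\left[(y_t-m_t)^2-(y_t-f_t)^2\right].$$

We speak of a *fixed design* when the side information is known in advance, so that each expert is simply a sequence of numbers.

Each expert also assigns to binary sequences $s_1^n\in\{\pm1\}^n$ the probability

$$P_f(s_1^n|z_1^n)=\prod_{t=1}^n\frac{1+s_tf_t/A}{2}.$$

A *code* is a sequential assignment $Q(s_1^n|z_1^n)=\prod_tQ(s_t|z_1^t,s_1^{t-1})$. The min-max redundancy is [4] [5]

$$R=\inf_Q\sup_{z_1^n,s_1^n,f}\ln\frac{P_f(s_1^n|z_1^n)}{Q(s_1^n|z_1^n)}=\ln\sup_{z(\cdot)}\sum_{s_1^n}\sup_fP_f(s_1^n|z(s)),$$

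where $z_t(s)$ may depend on $s_1^{t-1}$.

We say that a bound $V\le CR$ holds *expert by expert* if, whenever some code has redundancy at most $\rho(f)$ against each $f$, some predictor has excess error at most $C\rho(f)$ against each $f$. The same term applies to lower bounds, with the roles exchanged. Such bounds transfer twice-universal guarantees, in which $\rho(f)$ depends on the order of $f$.

**Theorem 1** *Let $F$ be any class of experts with $|f_t|\le\theta A$, where $0<\theta\le1$.*

*(a) For a fixed design,*
$$2(1-\theta^2)A^2R\ \le\ V\ \le\ 2A^2R$$
*expert by expert, and neither constant can be improved.*

*(b) For sequential side information, again expert by expert,*
$$\tfrac12(1-\theta)^2A^2R\ \le\ V\ \le\ 2(1+\theta)^2A^2R.$$

*(c) Suppose that $F$ is a fixed set of functions on $Z$, with $f_t=f(z_t)$, and that $R=o(n)$. Then for every $\delta>0$ there is a $K=K(F,\delta)$ such that, for all $n\ge2$,*
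$$\left(2(1-\theta^2)-\delta\right)R-K\ln n\ \le\ V/A^2\ \le\ (2+\delta)R+K\ln n.$$

Thus one nat is worth about $2A^2$ of squared error, whatever the class. At $\theta=1/4$, for example, the Shtarkov sum determines $V$ to within seven percent in every fixed design.

For $N$ experts, the bound $2A^2\ln N$ and its worst-case optimality are known [2] [6], but $\ln N$ can be far larger than $R$. For general classes, Rakhlin and Sridharan [7] place $V$ between two offset Rademacher averages with different offsets, and obtain rates up to logarithms under polynomial entropy growth. Entropy bounds on $R$ appear in [8] [9]. Mourtada [10] determines the redundancy of fixed-design Gaussian coding up to constants. Logarithmic loss has been compared with other proper losses for the class of all computable forecasters [11] and for a single forecast [12]. We know of no earlier two-sided comparison of $V$ and $R$ for arbitrary classes. The upper bound in (b) is the least new part. It combines the reduction of portfolio selection to coding [13] with the concavity argument of [1], whose constant $8A^2$ it gives at $\theta=1$.

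Three examples, with $A=1$, explain the formulation.

- A lower bound needs $\theta<1$. For $F=[1-\epsilon,1]^n$, the forecast $1-\epsilon$ gives $V\le n\epsilon^2$, while $R=n\ln(1+\epsilon/2)$.
- The Gaussian probability of [1] cannot replace the binary one. Take $n$ experts, each forecasting $1/2$ at its own time and $0$ elsewhere. Then $V\le1$, while the Gaussian redundancy at any fixed variance grows at least as $\sqrt{\ln n}$.
- The upper bounds remain valid if $z_t$ consists of past outcomes, as in linear prediction, but $R$ must still be computed with free side information. To see why, let all experts forecast $0$ for $2j$ steps. If those outcomes were all $+1$, let them range over $\{\pm1/2\}^{3j}$, and otherwise let them continue with $0$. The ordinary Shtarkov sum is at most $1+(27/32)^j$, yet an excess error of $\frac34\cdot3j-2j=j/4$ can be forced.

We prove Theorem 1 for a general loss function. Section 3 treats fixed designs and Section 4 treats sequential side information. From now on $A=1$.

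## 3 Fixed-Design Prediction

Write $p_y(m)=(1+ym)/2$ for $y=\pm1$. A *loss* is a pair of continuous functions $\ell(\cdot,\pm1):[-1,1]\to[0,\infty]$, finite on $(-1,1)$, that satisfy there

$$\ell(m,y)-\ell(f,y)=\int_m^f r(v)\,\frac{y-v}{1-v^2}\,dv\tag{1}$$

for a bounded positive measurable function $r$. The codelength $-\ln p_y(m)$ has $r=1$, and squared error has $r(v)=2(1-v^2)$. In general $r$ is the curvature of the loss relative to codelength, and its boundedness is the condition of mixability [6] [14].

Where the loss is finite, we extend it affinely to $y\in[-1,1]$. Then (1) still holds, and for squared error it gives the true excess error. By (1) the loss is *proper*: the best forecast of a random outcome is its mean.

A function $\rho:F\to[0,\infty)$ is *achievable under $\ell$* if some predictor satisfies $\sum_t\ell(m_t,y_t)\le\sum_t\ell(f_t,y_t)+\rho(f)$ for all $f$, all side information and all binary outcomes. The least achievable constant is $V_\ell$.

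**Theorem 2** *Consider a fixed design in which all forecasts of the experts lie in a closed interval $J\subseteq[-1,1]$, and suppose $c_1\le r\le c_2$ on $J$. Then, expert by expert,*
$$c_1R\le V_\ell\le c_2R.$$

The proof replaces the loss by the codelength one time step at a time, as in the contraction principle for Rademacher averages [15]. The value of the remaining coding game is a sum over future sequences. The bound on $r$ allows the current step to be played separately inside each term of that sum, and there the two losses can be compared directly.

**Proof of Theorem 2:** Fix $c>0$, and put $e_y(m)=\exp(-\ell(m,y)/c)$ and $e(m)=(e_+(m),e_-(m))$. Here $e_+$ is strictly increasing and $e_-$ is strictly decreasing. With $J=[j_0,j_1]$, the vectors $s\,e(m)$ for $s\ge0$ and $m\in J$ fill the convex cone

$$\mathcal K=\{v\ge0:\ v_+e_-(j_1)\le v_-e_+(j_1),\ \ v_-e_+(j_0)\le v_+e_-(j_0)\}.$$

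Define $N$ on $\mathcal K$ by $N(s\,e(m))=s$. For codelength with $c=1$, we have $N(v)=v_++v_-$. The next lemma is proved in Appendix A.

**Lemma 1** *(i) If $v\in\mathcal K$ and $v\le s\,e(m)$ for some $m\in[-1,1]$, then $N(v)\le s$. In particular, $N$ is monotone.*

*(ii) If $r\le c$ on $J$, then $N(v+v')\le N(v)+N(v')$.*

*(iii) If $r\le c$ on $J$, then for any bounded weights $w_i\ge0$ and points $f_i\in J$,*
$$N\Big(\sup_iw_ie_+(f_i),\ \sup_iw_ie_-(f_i)\Big)\le\sup_iw_ip_+(f_i)+\sup_iw_ip_-(f_i).$$

*If instead $r\ge c$ on $J$, the inequalities in (ii) and (iii) are reversed.*

We describe the value of the game with side information included, since Section 4 will need it. For bounded weights $w:F\to[0,\infty)$, define

$$U_n(w)=\sup_fw(f),\qquad U_{t-1}(w)=\sup_{z_t}N\big(U_t(we_+(f_t)),\,U_t(we_-(f_t))\big),\tag{2}$$

suppressing the dependence of $U_t$ on $z_1^t$. By induction, each $U_t$ is finite, monotone and positively homogeneous. Any such functional preserves the two inequalities defining $\mathcal K$, so the pair in (2) lies in $\mathcal K$. For the same reason it lies in the cone of the smaller closed interval $J_t$ spanned by the current forecasts of the experts.

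**Lemma 2** *A function $\rho$ is achievable under $\ell$ if and only if $U_0(e^{-\rho/c})\le1$. It is then achievable with $m_t\in J_t$ and, if $\ell$ is finite on $J$, for all outcomes in $[-1,1]$.*

*Proof:* Let $W_t=e^{-\rho/c}\prod_{i\le t}e_{y_i}(f_i)$ and $E_t=\prod_{i\le t}e_{y_i}(m_i)$. Achieving $\rho$ means that $U_n(W_n)\le E_n$ always holds. If $U_t(W_t)\le E_t$ for all $z_t$ and $y_t$, then Lemma 1(i) gives $U_{t-1}(W_{t-1})\le E_{t-1}$. This proves necessity.

Conversely, choose $m_t\in J_t$ so that the pair in (2), at $w=W_{t-1}$, is a multiple of $e(m_t)$. Then

$$U_t(W_t)\le U_{t-1}(W_{t-1})\,e_{y_t}(m_t),\tag{3}$$

which proves sufficiency.

For real outcomes take $c\ge\sup r$, as we may because achievability does not depend on $c$. Each $U_t$ is then subadditive, by Lemma 1(i), (ii) and induction. The inequality of arithmetic and geometric means gives

$$\frac{e_y(f)}{e_y(m)}\le\frac{1+y}2\,\frac{e_+(f)}{e_+(m)}+\frac{1-y}2\,\frac{e_-(f)}{e_-(m)},$$

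so (3) holds for every $y_t\in[-1,1]$. ∎

In particular, $V_\ell=V$ for squared error. The same proof applies to negative constants $\rho$, which properness rules out, so $V_\ell=c\ln U_0(1)$.

Return to a fixed design. For codelength with $c=1$, the recursion (2) produces

$$S_t(w)=\sum_{s_{t+1}^n}\sup_fw^s(f),\qquad w^s(f)=w(f)\prod_{i>t}p_{s_i}(f_i).$$

For the loss $\ell$ take $c=c_2$. We have $U_n=S_n$. If $U_t\le S_t$, the three parts of Lemma 1 give, in order,

$$\begin{aligned}
U_{t-1}(w)&\le N\big(S_t(we_+(f_t)),\,S_t(we_-(f_t))\big)\\
&\le\sum_{s_{t+1}^n}N\Big(\sup_fw^se_+(f_t),\ \sup_fw^se_-(f_t)\Big)\\
&\le\sum_{s_{t+1}^n}\Big(\sup_fw^sp_+(f_t)+\sup_fw^sp_-(f_t)\Big)=S_{t-1}(w).
\end{aligned}\tag{4}$$

Hence $U_0(e^{-\rho})\le S_0(e^{-\rho})$. By Lemma 2, a redundancy $\rho$ makes $c_2\rho$ achievable under $\ell$.

If $c_1>0$, take $c=c_1$ instead. All three inequalities in (4) reverse, so achievability of $c_1\rho$ under $\ell$ gives a code with redundancy $\rho$. ∎

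The constants are sharp. If $r$ is continuous at $q$, the theorem itself shows that $V_\ell/R$ is close to $r(q)$ for every class with $R>0$ whose forecasts are close to $q$.

For squared error, the upper bound extends to vector outcomes and larger alphabets.

**Theorem 3** *Let $\mathcal X$ be a finite subset of a Euclidean space, with diameter $\Delta>0$. Let each expert be a fixed sequence of distributions $P_{f,t}$ on $\mathcal X$, with means $f_t$. If some code on $\mathcal X^n$ has redundancy at most $\rho(f)$ against each $\prod_tP_{f,t}$, then some predictor satisfies*
$$\sum_t\|y_t-m_t\|^2\le\sum_t\|y_t-f_t\|^2+\tfrac12\Delta^2\rho(f)$$
*for all $f$ and all $y_1^n\in\mathcal X^n$.*

**Proof of Theorem 3:** Put $c=\Delta^2/2$, and define $S_t$ and $w^s$ as above, on the alphabet $\mathcal X$. Since $S_0(e^{-\rho})\le1$, it suffices to find, for each $t$ and $w$, a forecast $m$ with

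$$S_t\big(we^{-\|y-f_t\|^2/c}\big)\le S_{t-1}(w)\,e^{-\|y-m\|^2/c}\quad\text{for all }y\in\mathcal X.\tag{5}$$

For each future $s$, write $\sup_fw^s(f)P_{f,t}(x)=\sigma_sQ_s(x)$, where $Q_s$ is a distribution with mean $q_s$. Then $\sum_s\sigma_s=S_{t-1}(w)$, which we may assume equals one.

If $w^s(f)>0$, put $\lambda=w^s(f)/\sigma_s$. Since $Q_s\ge\lambda P_{f,t}$, we have $q_s=q(\lambda)$, where $q(u)=p+u(f_t-p)$ for some $p$ in the convex hull of $\mathcal X$. Now

$$-u\frac{d}{du}\|y-q(u)\|^2=2\langle y-q(u),\,q(u)-p\rangle\le\tfrac12\|y-p\|^2\le c.$$

Integrating over $[\lambda,1]$ gives $\lambda e^{-\|y-f_t\|^2/c}\le e^{-\|y-q_s\|^2/c}$. So the left side of (5) is at most $B(y)=\sum_s\sigma_se^{-\|y-q_s\|^2/c}$.

It remains to use mixability, as in [16]. For any distribution of $y$ on $\mathcal X$ with mean $m$, Hoeffding's lemma gives $\mathbb Ee^{(\|y-m\|^2-\|y-q_s\|^2)/c}\le1$. By Jensen's inequality, $\mathbb E[\|y-m\|^2+c\ln B(y)]\le0$. The minimax theorem then supplies one $m$ for which $\|y-m\|^2+c\ln B(y)\le0$ for all $y$. ∎

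## 4 Proof of the Main Result

With sequential side information, the suprema over $z_t$ in (2) destroy the sum on which (4) rests. Part (c) of the next theorem shows that this obstacle is real.

**Theorem 4** *Let the experts forecast in $J=[-\theta,\theta]$, with $\theta<1$, and let the side information be sequential.*

*(a) If $r$ is Lipschitz on $J$ and $0<c_1\le r\le c_2$ there, then $R/C\le V_\ell\le CR$ expert by expert, where $C$ depends only on $\ell$ and $\theta$.*

*(b) If in addition $F$ is a fixed set of functions on $Z$ with $R=o(n)$, then for every $\delta>0$ there is a $K$ such that, for all $n\ge2$,*
$$(c_1-\delta)R-K\ln n\le V_\ell\le(c_2+\delta)R+K\ln n.$$

*(c) If $r$ is Lipschitz on each side of an interior point of $J$ and jumps at that point, then for infinitely many $n$ there is a class with $R\le1/(1-\theta)$ and $V_\ell\ge c\sqrt{\ln n}$, where $c>0$ does not depend on $n$.*

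Part (c) is proved in Appendix B. For the rest we need three lemmas. The first turns a code into a predictor.

**Lemma 3** *For $\theta\le1$, we have $V\le2(1+\theta)^2R$ expert by expert.*

*Proof:* Let $Q$ have redundancy $\rho$. By Lemma 2 we may assume that its conditional means $q_t(s_1^{t-1})$ lie in $[-\theta,\theta]$. Put $b=(1+\theta)^2$, and define

$$\omega_t(s_1^t)=Q(s_1^t|z_1^t)\prod_{i\le t}\Big(1+\frac{(y_i-m_i)(s_i-m_i)}b\Big),\qquad m_t=\sum_{s_1^{t-1}}\omega_{t-1}\,q_t.\tag{6}$$

By induction, $|m_t|\le\theta$ and the weights are nonnegative and sum to one. Using $Q\ge e^{-\rho(f)}P_f$ and summing over $s_1^n$, we obtain

$$\prod_t\Big(1+\frac{(y_t-m_t)(f_t-m_t)}b\Big)\le e^{\rho(f)}.$$

The function $u\mapsto\exp([(y_t-m_t)^2-(y_t-u)^2]/2b)$ is concave on $[-\theta,\theta]$. The $t$-th factor is its tangent at $m_t$, evaluated at $f_t$. Hence the excess error is at most $2b\rho(f)$. ∎

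The second lemma passes between any two smooth losses. It runs a predictor on all possible auxiliary sequences, as in [17], to obtain rough approximations of the experts. It then refines each approximation and mixes the results, in the manner of the two-level scheme of [8].

**Lemma 4** *Let $\theta<1$, and let $\ell$ and $\tilde\ell$ have curvatures $r$ and $\tilde r$ that are positive and Lipschitz on $J=[-\theta,\theta]$. If $\rho$ is achievable under $\ell$, then $C\rho$ is achievable under $\tilde\ell$, where $C=C(\ell,\tilde\ell,\theta)$. When $\ell$ is squared error and $\tilde\ell$ is codelength, $C=2/(1-\theta)^2$ suffices.*

*Proof:* Let $\Psi'(v)=r(v)/(1-v^2)$ and $D(g,m)=\ell(m,g)-\ell(g,g)$. By (1), there are constants $a,b>0$ with $a(m-g)^2\le D(g,m)\le b(m-g)^2$ on $J$. We use two copies of the predictor of Lemma 2, both supplied with the true side information.

Feed the first copy an auxiliary binary sequence $s_1^n$. Call its forecasts $g_t$, and put $\pi(s_1^n)=\prod_tp_{s_t}(g_t)$. Fix $z_1^n$ and $f$, and let $\mathbb E$ average over $s_1^n\sim P_f$. The guarantee of the first copy gives $\mathbb E\sum_tD(f_t,g_t)\le\rho(f)$. Bounding divergence by the $\chi^2$ distance, we obtain

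$$\mathbb E\sum_t(f_t-g_t)^2\le\frac{\rho(f)}a,\qquad\mathrm{KL}(P_f\|\pi)\le\frac{\rho(f)}{a(1-\theta^2)}.\tag{7}$$

Call the forecasts of the second copy $h_t$. The function $\xi_t(v)=(y_t-v)\tilde r(v)/r(v)$ is Lipschitz on $J$. Hence, for a constant $L$,

$$\tilde\ell(h_t,y_t)-\tilde\ell(f_t,y_t)=\int_{h_t}^{f_t}\xi_t\,d\Psi\le\xi_t(h_t)\big(\Psi(f_t)-\Psi(h_t)\big)+L(f_t-h_t)^2.$$

Choose a constant $\kappa>0$ with $2\kappa L\le a$ and $\kappa|\xi_t|\le1-\theta$ on $J$. After $y_t$ is seen, feed the second copy the outcome $g_t+\kappa\xi_t(h_t)\in[-1,1]$. Its guarantee reads

$$\sum_t\Big[D(g_t,h_t)-D(g_t,f_t)+\kappa\xi_t(h_t)\big(\Psi(f_t)-\Psi(h_t)\big)\Big]\le\rho(f).$$

Since $(f_t-h_t)^2\le2(f_t-g_t)^2+2(g_t-h_t)^2$, it follows that

$$\kappa\sum_t\big[\tilde\ell(h_t,y_t)-\tilde\ell(f_t,y_t)\big]\le\rho(f)+(b+2\kappa L)\sum_t(f_t-g_t)^2.\tag{8}$$

Finally we mix over $s_1^n$. Put $c=\max_J\tilde r$ and

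$$B_t=\sum_{s_1^t}\pi(s_1^t)\exp\Big(-\frac1c\sum_{i\le t}\tilde\ell(h_i,y_i)\Big).$$

The forecast $h_t$ depends on neither $s_t$ nor $y_t$. So Lemma 1(ii) provides a forecast $m_t$ with $B_t\le B_{t-1}e^{-\tilde\ell(m_t,y_t)/c}$ for both values of $y_t$. By Jensen's inequality,

$$\sum_t\tilde\ell(m_t,y_t)\le-c\ln B_n\le\mathbb E\sum_t\tilde\ell(h_t,y_t)+c\,\mathrm{KL}(P_f\|\pi).$$

Together with (7) and (8), this proves the first claim.

In the special case, $a=b=c=1$ and $\xi_t(v)=y_t/(2(1+y_tv))$ is decreasing. We may take $L=0$ and $\kappa=2(1-\theta)^2$, which gives $C=(1-\theta)^{-2}+(1-\theta^2)^{-1}\le2(1-\theta)^{-2}$. ∎

The third lemma recovers the sharp constants when the experts nearly agree at each time. Their common value may move freely through $J$.

**Lemma 5** *Assume the hypothesis of Theorem 4(a). There are $C,\epsilon_0>0$, independent of $F$ and $n$, such that if every $J_t$ has length at most $\epsilon\le\epsilon_0$, then*
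$$(c_1-C\sqrt\epsilon)R\le V_\ell\le(c_2+C\sqrt\epsilon)R.$$

*Proof:* A *test source* consists of a random binary sequence $y_1^n$, side information $z_t$ determined by $y_1^{t-1}$, and an expert $f$ determined by $y_1^n$, such that $m_t=\mathbb E[y_t|y_1^{t-1}]$ lies in $J_t$. Put

$$G_\ell=\mathbb E\sum_t[\ell(m_t,y_t)-\ell(f_t,y_t)],\qquad M=\mathbb E\sum_t(f_t-m_t)^2.$$

Properness gives $G_\ell\le V_\ell$, and the supremum of $G_\ell$ over test sources equals $V_\ell$. Indeed, run the rule of Lemma 2 from $W_0=1$, choose each $z_t$ to nearly attain the supremum in (2), and draw $y_t$ with mean equal to the forecast. Then (3) is nearly an equality on every path, so the excess loss against a nearly best expert is nearly $c\ln U_0(1)$.

Write $Z_t=(y_t-m_t)(f_t-m_t)/(1-m_t^2)$. The excess codelength at time $t$ is $\lambda_t=\ln(1+Z_t)$. We establish two estimates that hold for every test source.

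*First estimate.* Let $\gamma_t\in[0,1]$ be determined by $y_1^{t-1}$, and let $Q$ have redundancy $R$. The sums

$$\sum_{s_1^t}Q(s_1^t|z_1^t)\prod_{i\le t}\Big(1+\gamma_i\frac{(y_i-m_i)(s_i-m_i)}{1-m_i^2}\Big)$$

have nonnegative terms and form a martingale of mean one. The last sum is at least $e^{-R}\prod_t(1+\gamma_tZ_t)$. Hence $\mathbb E\sum_t\ln(1+\gamma_tZ_t)\le R$.

The derivative of $\ln(1+\gamma Z)-\gamma\ln(1+Z)$ is $\gamma(1-\gamma)Z/[(1+\gamma Z)(1+Z)]$. For small $\epsilon_0$ we have $|f_t-m_t|/2\le|Z_t|\le1/2$. Therefore

$$\mathbb E\sum_t\Big[\gamma_t\lambda_t+\tfrac1{18}\gamma_t(1-\gamma_t)(f_t-m_t)^2\Big]\le R.\tag{9}$$

*Second estimate.* Let $X_t$ be a function on $J$ determined by $y_1^{t-1}$, with $X_t(m_t)=X_t'(m_t)=0$ and with $X_t'$ 1-Lipschitz. We claim that, for $\epsilon\le1/4$,

$$\mathbb E\sum_t(y_t-m_t)X_t(f_t)\le\frac{\sqrt\epsilon}{1-\theta}(8R+M).\tag{10}$$

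By Lemmas 2 and 3 there is a squared-error predictor with excess error at most $8R$ and forecasts $h_t\in J_t$. Given $y_1^n$ and $s_1^{t-1}$, draw a sign $s_t$ with mean $(f_t-h_t)/\epsilon$. Feed this predictor the outcome

$$m_t+\frac{1-\theta}2\Big(s_t+\frac{(y_t-m_t)X_t'(h_t)}{\sqrt\epsilon}\Big)\in[-1,1].$$

Thus $h_t$ is a function of $y_1^{t-1}$ and $s_1^{t-1}$. Define

$$H=\mathbb E\sum_t(h_t-m_t)^2,\qquad H'=\mathbb E\sum_t(f_t-h_t)^2,$$
$$T=\mathbb E\sum_t(y_t-m_t)X_t'(h_t)(f_t-h_t).$$

The expected guarantee of the predictor is $H-M+(1-\theta)(H'/\epsilon+T/\sqrt\epsilon)\le8R$. It implies

$$T+\frac{H'}{\sqrt\epsilon}+\sqrt\epsilon\,H\le\frac{\sqrt\epsilon}{1-\theta}(8R+M).\tag{11}$$

Compare the law of $(y_1^n,s_1^n)$ with the one in which the signs are independent, fair, and independent of $y_1^n$. The divergence of the first law from the second is at most $H'/\epsilon^2$. Under the second law, Hoeffding's lemma shows that

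$$\exp\sum_t\Big[\mu(y_t-m_t)X_t(h_t)-\tfrac12\mu^2X_t(h_t)^2\Big]$$

has mean at most one. Take $\mu=2\epsilon^{-3/2}$, and note that $|X_t(h_t)|\le\epsilon|h_t-m_t|/2$. The variational inequality for divergence gives, under the first law,

$$\mathbb E\sum_t(y_t-m_t)X_t(h_t)\le\frac{H'}{2\sqrt\epsilon}+\frac{\sqrt\epsilon\,H}4.$$

By Taylor's theorem at $h_t$, the left side of (10) exceeds this expectation by at most $T+H'$. The total is at most the left side of (11), which proves (10).

*Conclusion.* Take $X_t(u)=\int_{m_t}^u(r(v)-r(m_t))(1-v^2)^{-1}dv$. Its derivative is Lipschitz, with a constant depending only on $\ell$ and $\theta$. By (1),

$$\ell(m_t,y_t)-\ell(f_t,y_t)=r(m_t)\lambda_t+(y_t-m_t)X_t(f_t)+O(|f_t-m_t|^3).$$

Applying (10) to a constant multiple of $\pm X_t$ yields

$$\Big|G_\ell-\mathbb E\sum_tr(m_t)\lambda_t\Big|\le C_1\sqrt\epsilon\,(R+M).\tag{12}$$

Let $0<\eta\le1/4$. With $\gamma_t=(1-\eta)r(m_t)/c_2$, inequality (9) gives

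$$\mathbb E\sum_tr(m_t)\lambda_t\le\frac{c_2R}{1-\eta}-\frac{c_1\eta}{18}M.$$

With $\gamma_t=1-\eta-(r(m_t)-c_1)/(2c_2)$, which lies in $[1/4,1-\eta]$, it gives

$$\mathbb E\sum_tr(m_t)\lambda_t\ge c_1G+2c_2\big((1-\eta)G-R\big)+\frac{c_2\eta}{36}M,\qquad G=\mathbb E\sum_t\lambda_t.$$

Choose $\eta=36C_1\sqrt\epsilon/c_1$, which is at most $1/4$ for small $\epsilon_0$. In both bounds the term in $M$ then absorbs the one in (12). Test sources with $G_\ell\to V_\ell$ give the upper bound of the lemma, and test sources with $G\to R$ give the lower bound. ∎

**Proof of Theorem 4(a) and (b):** Part (a) is Lemma 4, applied in both directions.

For (b), we first cover $F$ by polynomially many rules, using the mistake-counting construction of [17]. Fix $\epsilon\le\epsilon_0/2$, and a finite grid $\Gamma\subset J$ that comes within $\epsilon/4$ of every point of $J$. Since $R=o(n)$, Lemmas 2 and 3 provide a length $k$ and a predictor for that length with forecasts in $J$ and excess squared error below $k\epsilon^2/2$.

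A *script* specifies fewer than $k$ times in $\{1,\dots,n\}$ and a grid value for each. It defines a rule $g_t(z_1^t)$ as follows. At a scripted time, the rule outputs the grid value and feeds it, with $z_t$, to the length-$k$ predictor. At other times it outputs that predictor's forecast for $z_t$, without updating it.

Given $f$ and $z_1^n$, script each time at which the forecast misses $f(z_t)$ by more than $\epsilon$, using the grid value nearest $f(z_t)$. Each such time contributes excess error at least $(3\epsilon/4)^2-(\epsilon/4)^2=\epsilon^2/2$, so there are fewer than $k$ of them. Hence one of at most $(1+n|\Gamma|)^k$ rules stays within $\epsilon$ of $f$ throughout.

For each rule $g$, form a class $F_g$ by modifying each $f\in F$ to follow $g$ from the first time that $|f_t-g_t|>\epsilon$ onward, that time included. Lemma 5 applies to $F_g$, with intervals of length $2\epsilon$. By Lemma 1(ii), any $d$ predictors with forecasts in $J$ can be merged at a cost of $c_2\ln d$. Consequently,

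$$\max_gV_\ell(F_g)-c_2\ln(n+1)\le V_\ell(F)\le\max_gV_\ell(F_g)+c_2k\ln(1+n|\Gamma|).\tag{13}$$

For the right inequality, merge optimal predictors for the classes $F_g$. For the left, merge the $n+1$ predictors that switch at a fixed time from an optimal predictor for $F$ to $g$. Here we use that the optimal predictor has excess loss at most $V_\ell(F)$ on every prefix. Otherwise, continuing with outcomes drawn from $f$ would violate its guarantee in expectation.

The bounds (13) also hold for codelength, with $1$ in place of $c_2$. Combining them with Lemma 5, for small enough $\epsilon$, proves (b). ∎

**Proof of Theorem 1:** On $[-\theta,\theta]$, squared error has $2(1-\theta^2)\le r\le2$. Part (a) is Theorem 2 and the remark after its proof. Part (b) is Lemmas 3 and 4, the lower bound being trivial at $\theta=1$. For $\theta<1$, part (c) is Theorem 4(b).

For $\theta=1$, only the upper bound in (c) needs proof. Let $0<\lambda<1$. Rescaling the outcomes gives $V(F)\le V(\lambda F)/\lambda^2$. Passing a code through a binary symmetric channel with crossover probability $(1-\lambda)/2$ gives $R(\lambda F)\le R(F)$. Now apply the case already proved to $\lambda F$, with $\lambda$ close to one. ∎

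## 5 Algorithmic Issues

In a fixed design, (4) shows that $S_t$ can be used in place of $U_t$. The following explicit predictor therefore converts any achievable redundancy $\rho$ into excess squared error $2\rho$:

$$m_t=\frac12\ln\frac{\Sigma_+}{\Sigma_-},\qquad
\Sigma_\pm=\sum_{s_{t+1}^n}\sup_f\ e^{-\rho(f)-\frac12\sum_{i<t}(y_i-f_i)^2-\frac12(\pm1-f_t)^2}\prod_{i>t}p_{s_i}(f_i).$$

The past is scored by an exponential of the squared error, as in [1], and the future by binary likelihood.

The sequential rule (6) uses only the conditional probabilities of the code. If the code is a mixture of experts, the sum over auxiliary sequences collapses. The rule becomes a weighted average in which the weight of $f$ is multiplied at each step by $1+(y_t-m_t)(f_t-m_t)/b$.

In general these sums have exponentially many terms, and an efficient general conversion is unlikely. For the $2^d$ parity functions of $z_t\in\{0,1\}^d$, with values $\pm1$, Gaussian elimination computes a code with redundancy $d\ln2$. Suppose a polynomial-time predictor had excess squared error polynomial in $d$. On a parity observed with error rate $1/10$, its average loss would fall below $1/2$ after polynomially many samples. It would thus distinguish noisy parities from random bits, a problem believed to be intractable.

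## 6 Concluding Remarks

For experts driven by side information, the link between compression and prediction does not depend on mixtures or on a parametric model. With forecasts bounded away from the ends of the range, a guarantee for either problem yields one for the other. The rate of exchange is the curvature of the loss relative to codelength, just as in the probabilistic setting. It holds at every length for fixed designs, and asymptotically for smooth losses and learnable function classes with superlogarithmic redundancy.

We have not determined the best finite-length constants in Theorem 1(b), nor whether the terms $K\ln n$ in Theorem 1(c) can be reduced. Because of those terms, the sharp sequential constants are not established for classes with logarithmic redundancy. For alphabets with more than two symbols, we have proved only the passage from compression to prediction.

## A Proof of Lemma 1

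(i) Write $v=s_0e(m_0)$. Choose $y=+1$ if $m<m_0$, $y=-1$ if $m>m_0$, and any $y$ with $e_y(m_0)>0$ if $m=m_0$. Then $e_y(m)\le e_y(m_0)$ and $e_y(m_0)>0$, so $s_0\le s$.

(ii) For $m\in J\cap(-1,1)$, define the linear form $\Lambda_m(v)=\sum_yp_y(m)v_y/e_y(m)$, so that $\Lambda_m(e(m))=1$. Put $k_y=e_y/p_y$. By (1), almost everywhere,

$$\frac d{df}\Lambda_m(e(f))=\frac{r(f)}{2c}\left[\frac{k_+(f)}{k_+(m)}-\frac{k_-(f)}{k_-(m)}\right].$$

If $r\le c$, then $k_+$ is nonincreasing and $k_-$ is nondecreasing on $J$. Hence $\Lambda_m(e(f))\le1$ on $J$. In other words, $\Lambda_m\le N$ on $\mathcal K$, with equality on the ray through $e(m)$.

If nonzero $v$ and $v'$ lie on different rays, their sum lies on the ray of some such $m$. Then

$$N(v+v')=\Lambda_m(v)+\Lambda_m(v')\le N(v)+N(v').$$

The other cases are equalities. If $r\ge c$, the monotonicities reverse, and so does the conclusion.

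(iii) Consider two losses, with data $(r,c,e)$ and $(\tilde r,\tilde c,\tilde e)$, such that $r/c\le\tilde r/\tilde c$ on $J$. We claim that, for $f,m\in J$,

$$w\,\tilde e(f)\le s\,\tilde e(m)\quad\text{implies}\quad w\,e(f)\le s\,e(m).$$

Assume $w>0$. By (i), $w\le s$, which settles the case $f=m$. If $f>m$, the minus coordinate follows from $e_-(f)\le e_-(m)$. For the plus coordinate, $\tilde e_+(m)$ is necessarily positive, and

$$\frac{e_+(f)}{e_+(m)}=\exp\int_m^f\frac{r(v)\,dv}{c(1+v)}\le\frac{\tilde e_+(f)}{\tilde e_+(m)}\le\frac sw.$$

The case $f<m$ is symmetric.

Now write $\sup_iw_i\tilde e(f_i)=s\,\tilde e(m)$, with the supremum taken coordinatewise. The claim and (i) give $N(\sup_iw_ie(f_i))\le s$. Taking codelength as the second loss proves (iii), and taking it as the first proves the reverse. ∎

## B Proof of Theorem 4(c)

Let $r$ jump at $q$. With $\Psi$ as in Lemma 4,

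$$\Psi(q+u)-\Psi(q)=\alpha u+\beta|u|+O(u^2),\qquad\beta\ne0.$$

Take $n=k2^k$ and the linear experts $f_t=q+\langle w,z_t\rangle/\sqrt n$, where $w$ and $z_t$ lie in the unit ball of $\mathbb R^{2^k}$. For large $k$ their forecasts lie in $J$. The codelength is convex in $w$, with gradient norm at most $1/((1-\theta)\sqrt n)$. Online gradient descent [18] on the unit ball, started at the origin, has regret at most $\sqrt n$ times the gradient bound. Hence $R\le1/(1-\theta)$.

Draw the outcomes independently with mean $q$, and generate the side information in $k$ stages, starting from an orthonormal basis. At stage $j$, group the current vectors into $2^{k-j}$ pairs. For each pair $(b,b')$, present $z=(b+b')/\sqrt2$ for $2^j$ steps, and let $T$ be the sum of $y_t-q$ over those steps. Replace the pair by $(b+b')/\sqrt2$ if $\beta T>0$, and by $(b-b')/\sqrt2$ otherwise.

At the end one unit vector $w$ remains. Its coefficient on each survivor of stage $j$ has magnitude $2^{-(k-j)/2}$. During the steps of a stage-$j$ pair, therefore, $|\langle w,z_t\rangle|$ equals $2^{-(k-j)/2}$ if $\beta T>0$, and equals $0$ otherwise.

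By properness, no predictor has smaller expected loss than the constant $q$. Averaging over the two experts $\pm w$ cancels the term in $\alpha$, and all quadratic terms total $O(1)$. Since $T$ has mean zero, its second and fourth moments give $\mathbb E(\beta T)_+\ge c\,2^{j/2}$ for a constant $c>0$. Hence

$$V_\ell\ge\frac c{\sqrt n}\sum_{j=1}^k2^{k-j}\,2^{-(k-j)/2}\,2^{j/2}-O(1)=c\sqrt k-O(1),$$

and $k$ is of order $\ln n$. ∎

With $q=0$, this construction also shows that taking absolute values can increase sequential Rademacher complexity by a factor of order $\sqrt{\ln n}$. The logarithmic factor in the sequential contraction lemma of [19] therefore cannot be removed entirely.

## References

[1] M. Feder and A. C. Singer, "Universal data compression and linear prediction," Jan. 1998.

[2] V. Vovk, "Aggregating strategies," in *Proc. Third Annual Workshop on Computational Learning Theory*, pp. 371–383, 1990.

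[3] N. Merhav and M. Feder, "Universal prediction," *IEEE Trans. Info. Theory*, vol. 44, pp. 2124–2147, 1998.

[4] Y. M. Shtarkov, "Universal sequential coding of single messages," *Prob. Inf. Transmission*, vol. 23, 1987.

[5] Z. Liu, I. Attias, and D. M. Roy, "Sequential probability assignment with contexts: Minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood," in *Advances in Neural Information Processing Systems*, 2024.

[6] D. Haussler, J. Kivinen, and M. K. Warmuth, "Sequential prediction of individual sequences under general loss functions," *IEEE Trans. Info. Theory*, vol. 44, pp. 1906–1925, 1998.

[7] A. Rakhlin and K. Sridharan, "Online nonparametric regression," in *Proc. Conference on Learning Theory*, 2014; arXiv:1402.2594.

[8] N. Cesa-Bianchi and G. Lugosi, "Worst-case bounds for the logarithmic loss of predictors," *Machine Learning*, vol. 43, pp. 247–264, 2001.

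[9] Z. Jia, Y. Polyanskiy, and A. Rakhlin, "On the minimax regret of sequential probability assignment via square-root entropy," in *Proc. Conference on Learning Theory*, 2025.

[10] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279, 2023.

[11] V. Vovk, "The fundamental nature of the log loss function," in *Fields of Logic and Computation II*, Springer, 2015.

[12] A. Painsky and G. W. Wornell, "Bregman divergence bounds and universality properties of the logarithmic loss," *IEEE Trans. Info. Theory*, vol. 66, 2020.

[13] E. Ordentlich and T. M. Cover, "The cost of achieving the best portfolio in hindsight," *Math. Oper. Res.*, vol. 23, pp. 960–982, 1998.

[14] T. van Erven, M. D. Reid, and R. C. Williamson, "Mixability is Bayes risk curvature relative to log loss," *J. Machine Learning Research*, vol. 13, 2012.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

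[16] V. Vovk and F. Zhdanov, "Prediction with expert advice for the Brier game," *J. Machine Learning Research*, vol. 10, 2009.

[17] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. Conference on Learning Theory*, 2009.

[18] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. International Conference on Machine Learning*, 2003.

[19] A. Rakhlin, K. Sridharan, and A. Tewari, "Sequential complexities and uniform martingale laws of large numbers," *Probab. Theory Related Fields*, vol. 161, pp. 111–153, 2015.
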